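\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,booktabs}
\usepackage{algorithm,algorithmic,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bx{\bm x}
\def\tbx{\tilde{\bm x}}
\def\bz{\bm z}
\def\bv{\bm v}
\def\bb{\bm b}
\def\bbeta{\bm\beta}
\def\btheta{\bm\theta}
\def\bpsi{\bm\psi}
\def\E{\mathrm E}
\def\K{\mathcal K}

\title{\bf Detection Limits for Subgroups in Functional Response Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Change-plane tests in functional response quantile regression are known to detect subgroup effects of size $n^{-1/2}$. We ask how much smaller an effect can be detected by a test that is valid for every error law, including laws that depend on the covariates. We consider bounded effects $\theta$, bounded predictors of fixed dimension, and alternatives whose errors have a stationary Gaussian copula of roughness index $H\in(0,1]$. The answer is governed by
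\[
\K(\theta)=\min_g\Big\{\|g\|_{(1+H)/2}^2+\max_j|\theta(s_j)-g(s_j)|\Big\},
\]
where $\|\cdot\|_{(1+H)/2}$ is a Sobolev norm and the $s_j$ are the grid points. For every shape of the effect and every grid, no valid test has nontrivial power if $n\K(\theta)\to0$. When the baseline curves are known, a consistent test exists if $n\K(\theta)\to\infty$. The resulting boundaries range from $n^{-1/2}$ to $n^{-1}$. With an unknown baseline, a sign-change test attains them for transient effects and abrupt onsets up to a logarithmic factor, and we prove that this factor cannot be removed in general. In the intercept-only model with differentiable errors of finite Sobolev second moment and a known baseline, a single test attains the boundary for local alternatives of every shape.
\end{abstract}

\section{Introduction}

A curve can reveal a small effect more clearly than any one of its values. Two Gaussian processes with a common covariance are mutually singular if their means differ by a function outside the reproducing kernel Hilbert space (RKHS) of that covariance. This underlies the near perfect classification of \citet{delaigle}; see also \citet{berrendero}. The phenomenon relies on knowledge of the law of the curves, which quantile regression is designed to do without.

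Change-plane models describe a subgroup by a half-space of grouping variables. For scalar responses, \citet{fan} test for a subgroup by maximizing a score statistic over half-spaces, and \citet{liu} replace the maximum by a weighted average, the WAST. For functional responses, \citet{guanb} study a supremum test in mean regression, and \citet{guana} extend the WAST to the quantile model
\begin{equation}\label{model}
y_i(s)=\bx_i^T\bbeta(s)+\tbx_i^T\btheta(s)I(\bz_i^T\bpsi\ge0)+e_i(s),
\qquad P\{e_i(s)\le0\mid\bv_i\}=\tau .
\end{equation}
Here $\bx_i\in\mathbb R^p$, its subvector $\tbx_i\in\mathbb R^d$ and $\bz_i\in\mathbb R^{q+1}$ make up the covariates $\bv_i$. The $n$ subjects are independent and identically distributed, and are observed at distinct points $s_1,\dots,s_m\in[0,1]$. We call $\bbeta$ the baseline and $\btheta$ the effect. The hypothesis of no subgroup is $H_0:\btheta\equiv0$.

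\citet{guana} derive the power of the WAST against $\btheta=n^{-1/2}\bm\delta$ for a fixed shape $\bm\delta$. Their statistic adds up pointwise statistics, so it does not use the way in which a residual changes sign along a curve. This paper is motivated by the question of how much that information is worth.

The answer depends on what is assumed under $H_0$. We require a test to keep its level whenever the quantile restriction in \eqref{model} holds with $\btheta\equiv0$. The error law is otherwise arbitrary and may depend on $\bv_i$. This is relevant to the stock data of \citet{guana}, whose two subgroups differ in volatility: a difference in volatility should not be reported as a difference in quantiles. For their proofs, those authors also assume that the error is independent of the first grouping variable and that its density has a bounded derivative. Our null hypothesis imposes neither condition, and our lower bounds use this freedom.

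We make three contributions. In each, power is evaluated at bounded effects, with bounded predictors of fixed dimension and errors that have a stationary Gaussian copula of index $H$ (Assumption~\ref{a1}).
First, we bound the power of every valid test by a functional $\K(\btheta)$ that interpolates between the squared Sobolev norm of order $(1+H)/2$ and the maximum norm. With a known baseline, the bound is sharp up to a constant factor in the sample size, uniformly over effects and grids. In particular, all differentiable errors in this class give the same boundaries, however smooth they are.
Second, we show that an unknown baseline has a real cost. For very short effects on a sufficiently fine grid of polynomial size, it moves the boundary from $1/n$ to $(\log n)/n$.
Third, we construct two tests that are valid in finite samples and do not need to know the effect or the change-plane. One is optimal up to a logarithm for transient effects and abrupt onsets. The other, for the intercept-only model with differentiable errors (Assumption~\ref{a2}), is rate optimal for local alternatives of every shape when the baseline is known.

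Several ideas come from earlier work. Theorem~\ref{t1} is a quadratic version of the duality between moment restrictions and betting tests \citep{honda,larsson}. For root-$n$ alternatives, the efficiency theory of \citet{chamberlain} and \citet{carrasco} points to the RKHS of the moment functions, which here are the residual signs. The slow spectral decay of the sign of a Gaussian process is classical \citep{vanvleck}. An interpolation functional of a different pair of norms describes identity testing for discrete distributions \citep{blais}. To our knowledge, the characterization by $\K$, which also covers effects far below the root-$n$ scale, and the second and third contributions are new.

Section~\ref{s2} gives the power envelope, and Section~\ref{s3} constructs the two tests. Section~\ref{s4} works out examples and compares them with the WAST. Section~\ref{s5} lists what remains open. The proofs are in the Supplementary Material at the end.

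\section{Power envelope}\label{s2}

Fix $\tau,\alpha\in(0,1)$ and treat the grid as nonrandom, with $m\ge2$. For a function $u$ on the grid and a contrast $\mu\in\mathbb R^m$, write
\[
\langle\mu,u\rangle=\sum_j\mu_ju(s_j),\qquad |\mu|_1=\sum_j|\mu_j|,\qquad |u|_\infty=\max_j|u(s_j)| .
\]
For vector-valued functions, $|\btheta|_\infty=\max_j\|\btheta(s_j)\|$, where $\|\cdot\|$ is the Euclidean norm.

Let $\mathcal P_0(\bb)$ be the set of all laws of $(\bv,y)$ such that $P\{y(s_j)\le\bx^T\bb(s_j)\mid\bv\}=\tau$ for every $j$. The null hypothesis is $\mathcal P_0=\bigcup_{\bb}\mathcal P_0(\bb)$. For a law $P$, let $\Pi_n(P)$ be the supremum of the power at $P$ over tests that have level $\alpha$ on $\mathcal P_0$. Define $\Pi_n(P;\bb)$ in the same way from $\mathcal P_0(\bb)$. This is the envelope when the baseline is known to be $\bb$, and
\[
\alpha\le\Pi_n(P)\le\Pi_n(P;\bb).
\]

\subsection{Reduction to the sign process}

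Put $\xi(s)=I\{y(s)\le\bx^T\bb(s)\}-\tau$, and define
\begin{equation}\label{kappa}
\kappa(\bv)=\max_{|\mu|_1\le1/2}\E_P\{2\langle\mu,\xi\rangle-\langle\mu,\xi\rangle^2\mid\bv\},
\qquad \mathcal I(P;\bb)=\E_P\,\kappa(\bv).
\end{equation}

\begin{theorem}\label{t1}
Let $P$ be any law and $\bb$ any baseline. Write $\mathcal I=\mathcal I(P;\bb)$ and $\tau_*=\min(\tau,1-\tau)$. There is a law $Q\in\mathcal P_0(\bb)$, with the same covariate distribution as $P$, such that $P^n$ and $Q^n$ are within $(3n\mathcal I/\tau_*)^{1/2}$ in total variation. Moreover,
\[
1-\alpha^{-1}e^{-n\mathcal I/12}\le\Pi_n(P;\bb)\le\alpha+(3n\mathcal I/\tau_*)^{1/2}.
\]
\end{theorem}

\begin{remark}
Dropping the square in \eqref{kappa} gives $\kappa(\bv)\le|\E(\xi\mid\bv)|_\infty$. Suppose that $\tbx$ and the conditional densities of the $e(s_j)$ are uniformly bounded. Then no effect with $|\btheta|_\infty=o(1/n)$ is detectable, whatever the dependence within curves and however large $m$ is. The total variation bound also applies to tests whose level is uniform only asymptotically.
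\end{remark}

\subsection{Properties under a Gaussian copula}

We now evaluate $\mathcal I$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\bm W=(\bx^T,\tbx^TI(\bz^T\bpsi\ge0))^T$.

\begin{assumption}\label{a1}
The law $P$ satisfies \eqref{model} with $|\btheta|_\infty\le1$, and the following hold.
\begin{enumerate}[(i)]
\item The vector $\bx$ is bounded and contains an intercept, and $\E(\bm W\bm W^T)$ is nonsingular.
\item The error is independent of $\bv$ and equals $e(s)=F^{-1}[\Phi\{\varepsilon(s)\}]$, where $F(0)=\tau$ and $F$ has a positive Lipschitz density $f$ on $\mathbb R$.
\item The process $\varepsilon$ is stationary Gaussian, with mean zero, variance one and correlation $\rho(t)=\int e^{i\omega t}\lambda(\omega)\,d\omega$. For some $H\in(0,1]$ and $c,C>0$,
\[
c|t|^{2H}\le1-\rho(t)\le C|t|^{2H}\quad(|t|\le1),\qquad
\lambda(\omega)\le C(1+|\omega|)^{-1-2H}.
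\]
\end{enumerate}
\end{assumption}

Assumption~\ref{a1} concerns only the alternative at which power is computed. Part (ii) allows normal, Student and Laplace margins. Part (iii) holds for $\rho(t)=\exp(-|t/t_0|^{2H})$, which includes the Ornstein--Uhlenbeck process ($H=1/2$) and the normal errors simulated by \citet{guana} ($H=1$). It also holds for Mat\'ern correlations of smoothness other than one.

From now on, $c$ and $C$ are positive constants that may depend on $\tau$, $\alpha$, $F$, $\rho$, $\bpsi$ and the law of $\bv$, all of which are fixed. They do not depend on $n$, the grid, $\bbeta$ or $\btheta$, and the last three may vary with $n$. The notation $\asymp$ refers to such constants.

For $r>1/2$, let $\mathcal H^r$ be the Sobolev space on $\mathbb R$ with norm
\[
\|g\|_r^2=\frac1{2\pi}\int(1+|\omega|^{2r})|\hat g(\omega)|^2\,d\omega,
\qquad \hat g(\omega)=\int e^{-i\omega s}g(s)\,ds .
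\]
The dual norm of a contrast is $\|\mu\|_{-r}=\sup\{\langle\mu,g\rangle:\|g\|_r\le1\}$. Set $\nu=(1+H)/2$, and for $0<\eta\le1$ define
\begin{equation}\label{K}
\K_\eta(u)=\min_{g\in\mathcal H^\nu}\{\|g\|_\nu^2+\eta|u-g|_\infty\},
\qquad \K(u)=\K_1(u),\qquad \K(\btheta)=\sum_{l=1}^d\K(\theta_l).
\end{equation}

\begin{theorem}\label{t2}
If Assumption~\ref{a1} holds, then $\mathcal I(P;\bbeta)\asymp\K(\btheta)$. Consequently, for every $n$ and every grid,
\[
\Pi_n(P)\le\Pi_n(P;\bbeta)\le\alpha+C\{n\K(\btheta)\}^{1/2},
\qquad
\Pi_n(P;\bbeta)\ge1-\alpha^{-1}e^{-cn\K(\btheta)}.
\]
\end{theorem}

\begin{remark}
The two terms in \eqref{K} correspond to two ways of hiding an effect. The part $g$ is removed by slightly reweighting the curves according to their sign patterns. The rest is removed by replacing a fraction of the curves of order $|\theta-g|_\infty$.
\end{remark}

\begin{remark}
If the errors had a known Gaussian law under both hypotheses, power would be governed by the RKHS of $\rho$. For Ornstein--Uhlenbeck errors that space is $\mathcal H^1$, while Theorem~\ref{t2} gives $\mathcal H^{3/4}$. For the squared exponential correlation it consists of analytic functions, while Theorem~\ref{t2} gives $\mathcal H^1$.
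\end{remark}

The two envelopes can have different boundaries.

\begin{theorem}\label{t3}
Suppose that Assumption~\ref{a1} holds. There is $c>0$ such that $\Pi_n(P)\to\alpha$ whenever $\btheta$ vanishes outside an interval of length $n^{-1/H}$ and $|\btheta|_\infty\le c(\log n)/n$.
\end{theorem}

\begin{remark}
At any location, the sample has gaps of length of order $(\log n)/n$ close to the true quantile. A null law can pass its quantile curve through such a gap, where a short effect changes no signs. A known baseline rules this out.
\end{remark}

\section{Subgroup testing}\label{s3}

The test behind Theorem~\ref{t2} depends on the alternative. The tests in this section use no knowledge of $\btheta$, $\bpsi$, $F$ or $\rho$.

\subsection{Sign-change statistic}

Under $H_0$, a residual that changes sign between two locations is equally likely to do so in either direction. We therefore use the statistic of \citet{mcnemar}. As in the finite-sample quantile inference of \citet{chj}, the baseline is removed by minimization.

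Let $\mathcal B$ consist of the sets $B_1\cap B_2$, where $B_1$ is a half-space $\{\bz^T\bpsi'\ge0\}$ or its complement, and $B_2$ is a half-space $\{\bx^T\bpsi''\ge0\}$ or its complement. For grid points $s<t$ and $\bb,\bb'\in\mathbb R^p$, put $\xi_i(s,\bb)=I\{y_i(s)\le\bx_i^T\bb\}-\tau$ and $D_i=\xi_i(s,\bb)-\xi_i(t,\bb')$. Define
\[
S_1(s,\bb)=\max_{B\in\mathcal B}\frac{\{\sum_{\bv_i\in B}\xi_i(s,\bb)\}^2}{n},
\qquad
S_2(s,t,\bb,\bb')=\max_{B\in\mathcal B}\frac{(\sum_{\bv_i\in B}D_i)^2}{1+\sum_{\bv_i\in B}|D_i|},
\]
\[
S=\max_{s<t}\ \min_{\bb,\bb'}\ \max\{S_1(s,\bb),\,S_1(t,\bb'),\,S_2(s,t,\bb,\bb')\}.
\]
The test rejects if $S>c_n=2\log\{8m^2(n+1)^{p+q+1}/\alpha\}$. Its power is described by
\[
\mathcal D(\btheta)=|\btheta|_\infty^2+\max_{s<t}\frac{\|\btheta(s)-\btheta(t)\|^2}{|s-t|^H+\|\btheta(s)-\btheta(t)\|},
\]
where the maximum is over grid points.

\begin{theorem}\label{t4}
The sign-change test has level $\alpha$ on $\mathcal P_0$ for every $n$ and every grid. Under Assumption~\ref{a1}, there is a constant $C_0$ such that its power tends to one whenever $n\mathcal D(\btheta)\ge C_0\log(nm)$.
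\end{theorem}

\subsection{Learning the contrast}

Two locations do not capture an effect that oscillates over the whole domain. For differentiable errors, a nearly optimal contrast can instead be learned from half of the sample. We take $\bx=\tbx=1$ and $\nu=1$, so that $\|\mu\|_{-1}^2=\frac12\sum_{j,k}\mu_j\mu_ke^{-|s_j-s_k|}$. Algorithm~\ref{alg} combines sample splitting \citep{cox}, a betting statistic \citep{waudby} and a confidence set for the nuisance parameter \citep{berger}.

\begin{algorithm}[ht]\small
\caption{Subgroup test with a learned contrast.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The data, $\tau$ and $\alpha$. Set $\eta=1$ if $\beta$ is known, and $\eta=n^{-1/4}$ otherwise.
\STATE Step \textbf{1}: Split the subjects into sets $I_1$ and $I_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. For a half-space $B$, let $\hat\Delta_B(s)$ be the empirical covariance of $I(\bz_i\in B)$ and $y_i(s)$ over $I_1$. Using $I_1$ only, choose $(\hat B,\hat\mu)$ to maximize $\langle\mu,\hat\Delta_B\rangle-\|\mu\|_{-1}^2/4$ subject to $|\mu|_1\le\eta$. If $\hat\mu=0$, stop without rejecting.
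\STATE Step \textbf{2}: For $i\in I_2$, let $a_i$ be $I(\bz_i\in\hat B)$ minus its average over $I_2$. For $b\in\mathbb R^m$, set
\[
h_i(b)=\sum_j\hat\mu_j[\tau-I\{y_i(s_j)\le b_j\}],\qquad
L(b)=2\int_0^{1/2}\prod_{i\in I_2}\{1+t\,a_ih_i(b)\}\,dt .
\]
\STATE Step \textbf{3}: If $\beta$ is known, let $\mathcal C$ contain only its vector of grid values. Otherwise let $\hat F_j$ be the empirical distribution function of $y_i(s_j)$ over $I_2$, put $w_j=|\hat\mu_j|/|\hat\mu|_1$, and let
\[
\mathcal C=\Big\{b:\sum_jw_j\{\hat F_j(b_j)-\tau\}^2\le(2\alpha n_2)^{-1}\Big\}.
\]
\STATE \textbf{Output:} Reject if $L(b)\ge2/\alpha$ for all $b\in\mathcal C$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{a2}
We have $\bx=\tbx=1$ and $H=1$. The error paths are absolutely continuous, and $\E\int_0^1\{e(s)^2+e'(s)^2\}\,ds<\infty$.
\end{assumption}

The conditions on the paths hold for normal errors with $H=1$.

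\begin{theorem}\label{t5}
In the intercept-only model, Algorithm~\ref{alg} has level $\alpha$ for every $n\ge2$ and every grid, on $\mathcal P_0(\beta)$ if $\beta$ is known and on $\mathcal P_0$ otherwise. If Assumptions~\ref{a1} and~\ref{a2} hold, $|\theta|_\infty\to0$ and $n\K_\eta(\theta)\to\infty$, then its power tends to one.
\end{theorem}

\begin{remark}
With a known baseline $\eta=1$, so one test matches Theorem~\ref{t2} for all shapes, without a logarithmic loss and without any smoothness condition on $\theta$. This is possible because the error paths lie in the same space $\mathcal H^1$ that measures the information in their signs. Averages of curves therefore estimate $\theta$ at rate $n^{-1/2}$ in the norm that matters.
\end{remark}

\section{Examples}\label{s4}

Let $d=1$ and $s_j=j/m$, with $m\ge8$ even. Fix a smooth function $\varphi$ supported on $[-1,1]$ with $|\varphi|\le\varphi(0)=1$. For $0<a\le1$, consider the following effects:
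\begin{itemize}
\item a transient $\theta(s)=a\varphi\{(s-1/2)/w\}$, where $1/m\le w\le1/4$;
\item an onset $\theta(s)=a(s-1/2)^\ell I(s>1/2)$, where $\ell\in[0,H/2)$ is fixed;
\item a cycle $\theta(s)=a\cos(2\pi ks)$, where $k$ is an integer with $1\le k\le m/8$.
\end{itemize}
Constants in this section may also depend on $\varphi$, $\ell$ and the Sobolev order $r$.

\begin{table}[ht]\centering\small
\caption{The order of $\K(\theta)$, the amplitude $a$ at which $n\K(\theta)\asymp1$, and the amplitude below which the effect leaves the WAST with known baseline asymptotically unchanged.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Effect & $\K(\theta)$ & Boundary for $a$ & WAST\\
\midrule
Transient & $\min(a^2w^{-H},\,a)$ & $(w^H/n)^{1/2}+n^{-1}$ & $(nw)^{-1/2}$\\
Onset & $\min(a^2m^{H-2\ell},\,a^{H/(H-\ell)})$ & $n^{-1/2}m^{\ell-H/2}+n^{-1+\ell/H}$ & $n^{-1/2}$\\
Cycle & $\min(a^2k^{1+H},\,a)$ & $(nk^{1+H})^{-1/2}+n^{-1}$ & $n^{-1/2}$\\
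\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{p1}
\begin{enumerate}[(i)]
\item The orders of $\K(\theta)$ are those in Table~\ref{tab}. For transients and onsets, $\mathcal D(\theta)\ge c\K(\theta)$.
\item Let $H=1$ and $\eta=n^{-1/4}$. For transients with $w\ge n^{-1/2}$ and cycles with $k\le n^{1/4}$, $n\K(\theta)\to\infty$ implies $n\K_\eta(\theta)\to\infty$.
\item Let $r>1/2$ and $\delta_n=n^{-\max\{1/2,\,1-(r-1/2)/H\}}$. For any effects on any grids, $\|\theta\|_r=o(\delta_n)$ implies $n\K(\theta)\to0$. On the regular grid with $m\ge n^{1/H}$, there are transients for which $n\K(\theta)\to\infty$ while $\|\theta\|_r/\delta_n$ diverges arbitrarily slowly.
\end{enumerate}
\end{proposition}

For the last column of the table, write the WAST with the true baseline inserted as
\[
T_n=\frac1{mn(n-1)}\sum_{j=1}^m\sum_{i\ne k}A_{ik}\,\xi_i\{s_j,\bbeta(s_j)\}\,\xi_k\{s_j,\bbeta(s_j)\},
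\]
where the $A_{ik}=A_{ki}$ are uniformly bounded functions of the covariates. Let $T_n^0$ be its value for the same covariates and errors when $\btheta\equiv0$.

\begin{proposition}\label{p2}
If Assumption~\ref{a1} holds and $nm^{-1}\sum_j\|\btheta(s_j)\|^2\to0$, then $nT_n-nT_n^0\to0$ in probability.
\end{proposition}

Thus a shorter transient is harder for the WAST, although it is easier for the best test. For example, take $H=1$, $w=n^{-1/2}$ and $m\ge n^{1/2}$. The WAST with known baseline does not respond to amplitudes $o(n^{-1/4})$. Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} has boundary $n^{-3/4}$ without knowing the baseline, and no valid test does better. For a jump, which is an onset with $\ell=0$, the known-baseline boundary improves with $m$ until $m\asymp n^{1/H}$ and no further.

For transients with $1/m\le w\le n^{-1/H}$ and $\log m=O(\log n)$, Theorems~\ref{t3} and~\ref{t4} show that the boundary with an unknown baseline is exactly of order $(\log n)/n$. With a known baseline it is $1/n$.

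Finally, \citet{guana} place the effect in a Sobolev space of order $r>1/2$. By Proposition~\ref{p1}(iii), their rate $n^{-1/2}$ cannot be improved for any shape in $\mathcal H^r$ when $r\ge(1+H)/2$. This includes every integer $r$. For smaller $r$ and fine grids, some effects of polynomially smaller Sobolev norm are detectable.

\section{Conclusion}\label{s5}

When only pointwise quantiles are restricted under the null hypothesis, a functional response carries more information about a subgroup than pointwise statistics use, but never enough for perfect detection of arbitrarily small effects. Under Assumption~\ref{a1} and with a known baseline, the information per subject is of order $\K(\btheta)$. The same quantity limits every valid test when the baseline is unknown.

Two problems remain open. The first is to determine $\Pi_n(P)$ for every shape. We have found its boundary exactly for some transients and cycles, and up to a logarithm for all transients and onsets. Theorem~\ref{t3} shows that $\K$ alone cannot be the full answer. The second is computational. Both tests search over half-spaces and their constants have not been optimized, so they establish attainable rates and are not yet practical replacements for the WAST.

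\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proof of Theorem \ref{t1}}

Work conditionally on $\bv$. Let $\mu$ be the maximizer in \eqref{kappa} of least Euclidean norm, which is measurable in $\bv$. Put $h=\langle\mu,\xi\rangle$, so that $|h|\le1/2$, and let $R(s)=\E\{(1-h)\xi(s)\}$. The gradient of the objective at $\mu$ is $2R$. Optimality therefore gives $\E h-\E h^2=\langle\mu,R\rangle=|R|_\infty/2$. Since $\kappa=2\E h-\E h^2$,
\begin{equation}\label{kkt}
\E h^2\le\E h\le\kappa\le2\E h,\qquad |R|_\infty\le2\kappa .
\end{equation}

Let $\epsilon=|R|_\infty/\tau_*$. If $\epsilon>0$, choose a law $P'$ with independent continuous coordinates such that $P'\{y(s_j)\le\bx^T\bb(s_j)\}=\tau-R(s_j)/\epsilon$. These numbers lie in $[0,1]$. Define the conditional law
\[
dQ=\frac{(1-h)\,dP+\epsilon\,dP'}{1-\E h+\epsilon},
\]
omitting the second term if $\epsilon=0$. Then $\E_Q\xi=0$, so $Q\in\mathcal P_0(\bb)$. By \eqref{kkt} and the inequality $\sqrt{1-h}\ge1-h/2-h^2/2$,
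\[
\int\sqrt{dP\,dQ}\ge(1-\kappa)(1+\epsilon)^{-1/2}\ge1-\kappa-\kappa/\tau_*\ge1-3\kappa/(2\tau_*).
\]
After averaging over $\bv$, the affinity $A$ of $P$ and $Q$ is at least $1-3\mathcal I/(2\tau_*)$. The total variation distance between $P^n$ and $Q^n$ is at most $(1-A^{2n})^{1/2}\le(3n\mathcal I/\tau_*)^{1/2}$. This gives the upper bound on power.

For the lower bound, let $h_i$ be the value of $h$ for subject $i$, and put $L=\prod_i(1+h_i/2)$. Its mean is one under every law in $\mathcal P_0(\bb)$, so rejecting when $L\ge1/\alpha$ has level $\alpha$. We have $(1+h/2)^{-1}\le1-h/2+h^2/3$. Hence \eqref{kkt} gives $\E_PL^{-1}\le(1-\mathcal I/12)^n$, and Markov's inequality completes the proof.\qed

\section{Three lemmas}

\begin{lemma}\label{l1}
Let $K=\K_\eta(u)$.
\begin{enumerate}[(a)]
\item We have $K=\max_{|\mu|_1\le\eta}\{\langle\mu,u\rangle-\|\mu\|_{-\nu}^2/4\}$. The maximizer $\mu^*$ satisfies $\|\mu^*\|_{-\nu}^2\le4K$ and $K\le\langle\mu^*,u\rangle\le2K$.
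\item Suppose that $\chi(0)=0$ and $\chi$ is $M$-Lipschitz on an interval containing zero and the values of $u$. Then $\K_\eta(\chi\circ u)\le\max(M,M^2)K$. Also $\K_\eta(u+u')\le2\K_\eta(u)+2\K_\eta(u')$.
\item We have $|u|_\infty\le C\sqrt K+K/\eta$. Suppose that $u$ changes by at least $\Delta$ in absolute value across each of $k$ nonoverlapping intervals, with endpoints on the grid and lengths at most $w$. Then $K\ge c\min(k\Delta^2w^{-H},\eta\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $\eta|u-g|_\infty=\max_{|\mu|_1\le\eta}\langle\mu,u-g\rangle$ and exchange the minimum and maximum. This is allowed because $g$ may be restricted to the span of the $m$ representers of evaluation. Comparing $\mu^*$ with $t\mu^*$ for $t<1$ gives $\langle\mu^*,u\rangle\ge\|\mu^*\|_{-\nu}^2/2$, which implies the stated bounds.

For the rest we use standard facts \citep{dinezza}. We have $\|g\|_\nu^2=\int g^2+c_\nu[g]_{\mathbb R}^2$, where $[g]_J^2=\int_Jg'^2$ if $\nu=1$, and
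\[
[g]_J^2=\iint_{J\times J}\frac{|g(s)-g(t)|^2}{|s-t|^{1+2\nu}}\,ds\,dt\quad\text{if }\nu<1 .
\]
The Sobolev and Morrey inequalities state that
\begin{equation}\label{morrey}
\sup|g|\le C\|g\|_\nu,\qquad |g(s)-g(t)|^2\le C|s-t|^H[g]_{[s,t]}^2 .
\end{equation}
Extend $\chi$ to an $M$-Lipschitz function on $\mathbb R$. The formula for the norm gives
\begin{equation}\label{contract}
\|\chi\circ g\|_\nu\le M\|g\|_\nu .
\end{equation}
This and the triangle inequality prove (b). The first claim in (c) follows from \eqref{morrey}. For the second, either $|u-g|_\infty\ge\Delta/4$, or $g$ changes by at least $\Delta/2$ across every interval. In the latter case, sum \eqref{morrey} over the intervals.
\end{proof}

Let $\zeta=\Phi^{-1}(\tau)$. For standard normal variables $X,Y$ that are jointly normal with correlation $\varrho$, the identity of \citet{plackett} gives
\begin{align}
\Psi(u,u';\varrho)&:=\operatorname{cov}\{I(X\le\zeta+u),I(Y\le\zeta+u')\}\notag\\
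&=\int_0^\varrho\frac1{2\pi\sqrt{1-x^2}}
\exp\Big[-\frac{\{\zeta+(u+u')/2\}^2}{1+x}-\frac{(u-u')^2}{4(1-x)}\Big]dx .\label{plackett}
\end{align}
Put $\Gamma(\varrho)=\Psi(0,0;\varrho)$ and
\begin{equation}\label{gamma1}
\Gamma_1(\varrho)=\partial_u\Psi(0,0;\varrho)
=-\zeta\int_0^\varrho\frac{\Gamma'(x)}{1+x}\,dx
=\phi(\zeta)\Big\{\Phi\Big(\zeta\sqrt{\tfrac{1-\varrho}{1+\varrho}}\Big)-\tau\Big\},
\end{equation}
extended by continuity to $\varrho=1$. For a function $u$ on the grid, let
\[
V_u(\mu)=\operatorname{var}\Big[\sum_j\mu_jI\{\varepsilon(s_j)\le\zeta+u(s_j)\}\Big].
\]
Because $\lambda$ is a bounded density, $\rho\in L^2(\mathbb R)$ and $\sup_{|t|\ge t_0}|\rho(t)|<1$ for each $t_0>0$. In particular $\inf\rho>-1$.

\begin{lemma}\label{l2}
Under Assumption~\ref{a1}(iii), the covariance function $\Gamma\circ\rho$ has a spectral density $\Lambda(\omega)\asymp(1+|\omega|)^{-1-H}$. Hence $V_0(\mu)\asymp\|\mu\|_{-\nu}^2$ and $\Gamma_1\circ\rho\in\mathcal H^\nu$.
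\end{lemma}

\begin{proof}
The Hermite expansion of the indicator gives $\Gamma(x)=\sum_{k\ge1}\gamma_kx^k$ with summable $\gamma_k\ge0$. Thus $\Lambda=\sum_k\gamma_k\lambda_k$, where $\lambda_k$ is the $k$-fold convolution of $\lambda$. By \eqref{plackett},
\[
\sum_{N\ge0}x^N\sum_{k>N}\gamma_k=\frac{\Gamma(1)-\Gamma(x)}{1-x}\sim c(1-x)^{-1/2}\qquad(x\uparrow1).
\]
The Tauberian theorem for power series with monotone coefficients \citep[Section XIII.5, Theorem 5]{feller} gives $\sum_{k>N}\gamma_k\sim c'N^{-1/2}$. Therefore
\begin{equation}\label{tauber}
\sum_{k>N}\gamma_k\le CN^{-1/2},\qquad
\sum_{k\le N}k\gamma_k\le CN^{1/2},\qquad
\sum_{N<k\le2N}\gamma_k\ge cN^{-1/2},
\end{equation}
where the last inequality holds for large $N$.

Put $B_k=k^{1/(2H)}$. For $k\ge2$, we have $2\pi\lambda_k(\omega)=\int\rho(t)^k\cos(\omega t)\,dt$. On a fixed small interval $[-t_0,t_0]$,
\[
\exp(-Ck|t|^{2H})\le\rho(t)^k\le\exp(-ck|t|^{2H}),
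\]
and the rest of the line contributes $O(e^{-ck})$. It follows that $\lambda_k\le C/B_k$ for all $k\ge1$. Using $1-\cos(\omega t)\le\omega^2t^2/2$, we also get $\lambda_k(\omega)\ge c/B_k$ for large $k$ and $|\omega|\le cB_k$. The third inequality in \eqref{tauber}, with $N=C(1+|\omega|)^{2H}$, now gives the lower bound on $\Lambda$.

Since $\Lambda$ is bounded and even, it suffices to prove the upper bound for $\omega\ge1$. Let $N=\omega^{2H}$. The terms with $k>N$ contribute at most $CN^{-1/2-1/(2H)}=C\omega^{-1-H}$. By \eqref{tauber}, the other terms satisfy the same bound provided that
\begin{equation}\label{lld}
\lambda_k(\omega)\le Ck\omega^{-1-2H}\qquad(k\le N).
\end{equation}
We prove this by the usual truncation argument for local large deviations; compare \citet{caravenna}. Let $y=H\omega/(2H+1)$, and let $\bar\lambda_k$ be the $k$-fold convolution of $\bar\lambda=\lambda I_{[-y,y]}$. Then
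\[
\lambda_k(\omega)\le\bar\lambda_k(\omega)+k\sup_{|x|>y}\lambda(x).
\]
The last term has the required size, and $\bar\lambda_1(\omega)=0$. Now let $k\ge2$, and note that
\[
y^{-2}\int x^2\bar\lambda(x)\,dx\le3\{1-\rho(1/y)\}\le C/N .
\]
With $t=y^{-1}\log(1+N/k)$, the symmetry of $\bar\lambda$ gives
\[
\int e^{tx}\bar\lambda(x)\,dx\le1+\{\cosh(ty)-1\}C/N\le1+C/k .
\]
Hence $\int_{\omega/2}^\infty\bar\lambda_{k'}\le Ce^{-t\omega/2}\le C(k/N)^{1+1/(2H)}$ for every $k'\le k$. Write $\bar\lambda_k=\bar\lambda_{k_1}*\bar\lambda_{k_2}$ with $k_1,k_2\ge k/3$. In this convolution at $\omega$, one argument is at least $\omega/2$, and the other factor is at most $C/B_k$. So $\bar\lambda_k(\omega)\le CkN^{-1-1/(2H)}$, which proves \eqref{lld}.

Finally, $V_0(\mu)$ is the integral of $|\sum_j\mu_je^{i\omega s_j}|^2$ against $\Lambda$, and $\|\mu\|_{-\nu}^2$ is its integral against $\{2\pi(1+|\omega|^{1+H})\}^{-1}$. These are comparable. The bound on $\Lambda$ also gives $\Gamma\circ\rho\in\mathcal H^\nu$. By \eqref{gamma1}, on $[\inf\rho,1]$ the function $\Gamma_1$ is a Lipschitz function of $\Gamma$ that vanishes at zero. So \eqref{contract} gives $\Gamma_1\circ\rho\in\mathcal H^\nu$.
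\end{proof}

An effect moves the thresholds and so changes the covariance of the signs. The next lemma controls this change by $\K$ itself.

\begin{lemma}\label{l3}
Under Assumption~\ref{a1}(iii), for all $u$ and $\mu$,
\[
c\|\mu\|_{-\nu}^2-C\K(u)|\mu|_1^2\le V_u(\mu)\le C\|\mu\|_{-\nu}^2+C\K(u)|\mu|_1^2 .
\]
\end{lemma}

\begin{proof}
In \eqref{plackett}, remove the second term of the exponent using $1-e^{-x}\le x$, and expand the first to second order. Uniformly over $\varrho\in[\inf\rho,1)$ and all $u,u'$, this gives
\[
|\Psi(u,u';\varrho)-\Gamma(\varrho)-(u+u')\Gamma_1(\varrho)|
\le C(u+u')^2+\frac{C(u-u')^2}{\sqrt{1-\varrho}} .
\]
When $\varrho=1$ and $u=u'$, the same bound holds without the last term.

Let $g$ attain $\K(u)$, and apply this bound with arguments $g(s_j)$, $g(s_k)$ and $\rho(s_j-s_k)$. We have $\sqrt{1-\rho(t)}\ge c|t|^H$ for $|t|\le1$. So \eqref{morrey} bounds the right side by $C\|g\|_\nu^2$, however close the grid points are. Therefore
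\begin{align*}
|V_g(\mu)-V_0(\mu)|
&\le2\sum_j|\mu_jg(s_j)|\,\big|\langle\mu,\Gamma_1\{\rho(\cdot-s_j)\}\rangle\big|+C\|g\|_\nu^2|\mu|_1^2\\
&\le C\|g\|_\nu|\mu|_1\|\mu\|_{-\nu}+C\|g\|_\nu^2|\mu|_1^2\\
&\le\tfrac12V_0(\mu)+C\|g\|_\nu^2|\mu|_1^2,
\end{align*}
where the last two steps use Lemma~\ref{l2}. The function $\Psi$ is $1$-Lipschitz in each threshold, so $|V_u(\mu)-V_g(\mu)|\le2|u-g|_\infty|\mu|_1^2$. Combining the two estimates proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{t2}}

Fix $\bv$ and put $\vartheta=\tbx^T\btheta\,I(\bz^T\bpsi\ge0)$. The signs at the true baseline are $\xi(s)=I\{\varepsilon(s)\le\zeta+u(s)\}-\tau$, and their mean is $G$, where
\[
u=\Phi^{-1}\{F(-\vartheta)\}-\zeta,\qquad G=F(-\vartheta)-\tau .
\]
Both are bi-Lipschitz functions of $\vartheta$ on its bounded range, and both vanish at zero. Lemma~\ref{l1}(b) gives $\K(u)\asymp\K(G)\asymp\K(\vartheta)$. Write $K=\K(G)\le1$, and note that
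\[
\kappa(\bv)=\max_{|\mu|_1\le1/2}\{2\langle\mu,G\rangle-\langle\mu,G\rangle^2-V_u(\mu)\}.
\]
By Lemma~\ref{l3}, the objective is at most $2\langle\mu,G\rangle-c\|\mu\|_{-\nu}^2+CK$, where we may take $c\le1$. Lemma~\ref{l1}(a), applied to the contrast $2c\mu$, bounds this by $K/c+CK$. Conversely, take $\mu=t\mu^*$, where $\mu^*$ is the maximizer for $G$ in Lemma~\ref{l1}(a) and $0<t\le1/2$. The objective is then at least $2tK-4t^2K^2-Ct^2K$, which is at least $tK$ for a small fixed $t$. Hence $\kappa(\bv)\asymp\K(\vartheta)$.

It remains to average over $\bv$. Lemma~\ref{l1}(b) gives $\K(\vartheta)\le C\K(\btheta)$. For the converse, Assumption~\ref{a1}(i) implies that, for every vector $\bm t$,
\begin{equation}\label{design}
\E|\bm W^T\bm t|\ge c\|\bm t\|,\qquad
\E\min(|\bm W^T\bm t|,1)\ge c\min(\|\bm t\|,1).
\end{equation}
Choose $l$ to maximize $\K(\theta_l)$, and now let $\mu^*$ be the maximizer for $\theta_l$. By Lemma~\ref{l1}(a), $\K(\vartheta)\ge t|\langle\mu^*,\vartheta\rangle|-t^2\K(\theta_l)$ for $0<t\le1$. By \eqref{design}, $\E|\langle\mu^*,\vartheta\rangle|\ge c\K(\theta_l)$. A small fixed $t$ gives $\E\K(\vartheta)\ge c\K(\btheta)$. The bounds on power follow from Theorem~\ref{t1}.\qed

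\section{Proof of Theorem \ref{t3}}

Let $s_0$ be a point of the interval supporting $\btheta$. Put $a=(\log n)/(40n)$ and $M=\lfloor n^{1/5}\rfloor$. For $1\le l\le M$, define
\[
\zeta_l=\zeta+5al,\qquad E_l=\{|\varepsilon(s_0)-\zeta_l|\le2a\},\qquad p_l=P(E_l)\le2a .
\]
The events $E_l$ are disjoint, and $\zeta_l-\zeta=O(n^{-3/4})$. Let $P_l$ be the law of $(\bv,y)$ given $E_l^c$.

We first compare $P^n$ with the mixture $M^{-1}\sum_lP_l^n$. Revealing the values $\varepsilon_i(s_0)$ can only increase their distance. After doing so, the likelihood ratios $L_l$ of $P_l^n$ to $P^n$ satisfy
\[
\E L_lL_k=\Big\{\frac{1-p_l-p_k}{(1-p_l)(1-p_k)}\Big\}^n\le1\quad(l\ne k),
\qquad
\E L_l^2=(1-p_l)^{-n}\le e^{4na}=n^{1/10}.
\]
The chi-squared divergence of the mixture from $P^n$ is therefore at most $n^{1/10}/M\to0$.

Obtain $\bb_l$ by adding the constant $F^{-1}\{\Phi(\zeta_l)\}$ to the intercept of $\bbeta$. We show below that
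\begin{equation}\label{small}
\max_l\mathcal I(P_l;\bb_l)=o(1/n).
\end{equation}
By Theorem~\ref{t1}, a test valid on $\mathcal P_0$ then has power at most $\alpha+o(1)$ at every $P_l$. The same bound holds at the mixture, and hence at $P$.

All estimates below are uniform in $l$, $\bv$ and the grid point $s$. The signs relative to $\bb_l$ are $\xi(s)=I\{\varepsilon(s)\le\zeta_l+u(s)\}-\tau$. Here $u$ vanishes outside the supporting interval, and $|u|_\infty\le a$ if the constant in the theorem is small enough. On $E_l^c$, replacing $u(s)$ by zero changes $\xi(s)$ only if $s$ lies in that interval and $|\varepsilon(s)-\varepsilon(s_0)|\ge a$. This increment has standard deviation $O(1/n)$, so the probability is at most $2\exp(-c\log^2n)=o(1/n)$.

Next, for $s\ne s_0$, put $\varrho=\rho(s-s_0)$ and $D=\{(1-\varrho)/(1+\varrho)\}^{1/2}$. Then
\[
P\{\varepsilon(s)\le\zeta_l,\ E_l\}
=\int_{-2a}^{2a}\phi(\zeta_l+x)\,\Phi\Big\{\zeta_lD-\frac{\varrho x}{(1+\varrho)D}\Big\}dx .
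\]
Replacing $\phi(\zeta_l+x)$ by $\phi(\zeta)$ and $\zeta_lD$ by $\zeta D$ costs $O(an^{-3/4})$. Now pair $x$ with $-x$, and use
\[
|\Phi(b+X)+\Phi(b-X)-2\Phi(b)|\le2\min(|b|,X^2).
\]
Since $\min(D,a^2/D^2)\le a^{2/3}$, this costs a further $O(a^{5/3})$. By \eqref{gamma1},
\[
P\{\varepsilon(s)\le\zeta_l,\ E_l\}=4a[\Gamma_1\{\rho(s-s_0)\}+\tau\phi(\zeta)]+o(1/n).
\]
The same formula is immediate for $s=s_0$. Consequently,
\[
\E_{P_l}\{\xi(s)\mid\bv\}
=\frac{\Phi(\zeta_l)-4a\tau\phi(\zeta)-4a\Gamma_1\{\rho(s-s_0)\}}{1-p_l}-\tau+o(1/n).
\]
Constants on $[0,1]$ extend to functions in $\mathcal H^\nu$. By Lemma~\ref{l2}, the right side is therefore $g(s)+o(1/n)$ for some $g$ with $\|g\|_\nu\le Cn^{-3/4}$.

Let $|\mu|_1\le1/2$ and $\sigma^2=\E_{P_l}(\langle\mu,\xi\rangle^2\mid\bv)$. Couple $P_l$ with $P$ by redrawing the error from its conditional law when $E_l$ occurs. Each $\xi(s_j)$ then differs from $I\{\varepsilon(s_j)\le\zeta\}-\tau$ with probability $O(n^{-3/4})$. Minkowski's inequality and Lemma~\ref{l2} give $\|\mu\|_{-\nu}\le C(\sigma+n^{-3/8})$. The objective in \eqref{kappa} is thus at most
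\[
Cn^{-3/4}(\sigma+n^{-3/8})-\sigma^2+o(1/n)\le Cn^{-9/8}+o(1/n).
\]
This proves \eqref{small}.\qed

\section{Proof of Theorem \ref{t4}}

\emph{Level.} Condition on the covariates and evaluate the statistics at the true null baseline. By Sauer's lemma, $\mathcal B$ picks out at most $4(n+1)^{p+q+1}$ sets of subjects. The $\xi_i$ are independent and centered, with range of length one. Each $D_i$ takes values in $\{0,\pm1\}$ and has mean zero. Hence, given all the $|D_i|$, the nonzero $D_i$ are independent fair signs. By Hoeffding's inequality, each ratio in $S_1$ or $S_2$ exceeds $c_n$ with probability at most $2e^{-c_n/2}$. There are at most $m^2$ points and pairs, so a union bound gives level $\alpha$.

\emph{Power.} We use the relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{bbl}. For a class of sets of bounded VC dimension, it implies that with probability tending to one the empirical measure $P_n$ satisfies
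\begin{equation}\label{vc}
|P_n(A)-P(A)|\le C\{P(A)(\log n)/n\}^{1/2}+C(\log n)/n
\end{equation}
for all $A$ in the class. For one fixed pair $s,t$, we apply it to the sets in $\mathcal B$ and their intersections with $\{y(s)\le\bx^T\bb\}$, $\{y(t)\le\bx^T\bb'\}$ and the complements of these. The VC dimension depends only on $p$ and $q$.

Put $L_s=\bx^T\{\bb-\bbeta(s)\}-\tbx^T\btheta(s)I(\bz^T\bpsi\ge0)$, and define $L_t$ from $\bb'$ in the same way. Then $\E\{\xi_i(s,\bb)\mid\bv\}=F(L_s)-\tau$. The covariate space splits into four sets of $\mathcal B$ on each of which $L_s$ has constant sign. By \eqref{design}, one of these sets $B$ satisfies
\[
|\E\{\xi_i(s,\bb)I_B\}|\ge c\min\{1,\|\bb-\bbeta(s)\|+\|\btheta(s)\|\}.
\]
Suppose that $|\btheta|_\infty^2\ge\mathcal D(\btheta)/2$. Choose a pair containing a point at which $\|\btheta\|$ is largest. If $C_0$ is large, \eqref{vc} shows that $S_1>c_n$ at that point for every $\bb$, and the test rejects.

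Otherwise choose the pair attaining the maximum in $\mathcal D$. Since $\mathcal D$ is bounded, $n\ge cC_0\log(nm)$. The same argument shows that one of the two statistics $S_1$ exceeds $c_n$ unless $\|\bb-\bbeta(s)\|\le1$ and $\|\bb'-\bbeta(t)\|\le1$. In that case $L_s$ and $L_t$ are bounded, and \eqref{design} gives
\[
\Delta:=\E|F(L_s)-F(L_t)|\ge c\|\btheta(s)-\btheta(t)\| .
\]
Splitting according to the sign of $L_s-L_t$ gives a set $B\in\mathcal B$ with $|\E(D_iI_B)|\ge\Delta/4$. By \eqref{plackett}, $\varepsilon(s)$ and $\varepsilon(t)$ fall on opposite sides of any given threshold with probability at most $\pi^{-1}\arccos\rho(s-t)\le C|s-t|^H$. Thus $\E|D_i|\le\Delta+C|s-t|^H$. Also,
\[
\frac{n\Delta^2}{\Delta+|s-t|^H}\ge cn\mathcal D(\btheta)\ge cC_0\log(nm).
\]
For large $C_0$, \eqref{vc} now yields
\[
\Big|\sum_{\bv_i\in B}D_i\Big|\ge n\Delta/8,\qquad
1+\sum_{\bv_i\in B}|D_i|\le Cn(\Delta+|s-t|^H).
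\]
Hence $S_2>c_n$. These bounds hold simultaneously in $\bb$ and $\bb'$, so the test rejects.\qed

\section{Proof of Theorem \ref{t5}}

\emph{Level.} Condition on the first half of the sample and on all the $\bz_i$. At the true null baseline, the $h_i$ are independent and centered, with $|a_ih_i|\le1$. So $L$ is positive with mean one, and it reaches $2/\alpha$ with probability at most $\alpha/2$. The sum defining $\mathcal C$ has mean $\tau(1-\tau)/n_2\le1/(4n_2)$ there. Hence $\mathcal C$ misses the baseline with probability at most $\alpha/2$.

For the power, take $\beta=0$ by translation invariance. Put $K=\K_\eta(\theta)$, $A=\{\bz^T\bpsi\ge0\}$ and $\sigma_i=I(\bz_i\in A)$. Inequalities between random quantities below hold with probability tending to one.

\emph{Step 1: the learned contrast.} Write $\hat\Delta_B=\hat c_B\theta+Z_B$. Here $\hat c_B\in[-1/4,1/4]$ is the empirical covariance of $I(\bz_i\in B)$ and $\sigma_i$ over $I_1$, and $Z_B(s)$ is that of $I(\bz_i\in B)$ and $e_i(s)$.

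For a VC class of functions with envelope $\bar f$, the supremum of the centered sample averages has second moment at most $C\E\bar f^2/n$ \citep[Theorem 2.14.1]{vdv}. Apply this to $I_B\{e(s)-\E e(s)\}$ and to $I_Be'(s)$, and integrate over $s$. This gives
\[
\E\sup_B\int_0^1(Z_B^2+Z_B'^2)\,ds\le C/n .
\]
Extending $Z_B$ to $\mathbb R$, we obtain $|\langle\mu,Z_B\rangle|\le O_p(n^{-1/2})\|\mu\|_{-1}$, uniformly in $B$ and $\mu$.

Let $\mu^*$ be the maximizer for $\theta$ in Lemma~\ref{l1}(a). At $(A,\hat c_A\mu^*)$, the objective in Algorithm~\ref{alg} equals $\hat c_A^2K+O_p(\sqrt{K/n})$. This is at least $cK$, because $0<P(A)<1$ and $nK\to\infty$. At the maximizer, Lemma~\ref{l1}(a) gives
\[
cK+\tfrac14\|\hat\mu\|_{-1}^2
\le\hat c_{\hat B}\langle\hat\mu,\theta\rangle+O_p(n^{-1/2})\|\hat\mu\|_{-1},
\qquad
|\langle\hat\mu,\theta\rangle|\le K+\tfrac14\|\hat\mu\|_{-1}^2 .
\]
Since $|\hat c_{\hat B}|\le1/4$, it follows that $\|\hat\mu\|_{-1}^2\le CK$, $|\langle\hat\mu,\theta\rangle|\le CK$ and $\hat c_{\hat B}\langle\hat\mu,\theta\rangle\ge cK$. By the uniform law of large numbers for half-spaces, $\tilde c=n_2^{-1}\sum_{I_2}a_i\sigma_i$ equals $\hat c_{\hat B}+o_p(1)$. Hence
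\begin{equation}\label{pilot}
\|\hat\mu\|_{-1}^2\le CK,\qquad \tilde c\,\langle\hat\mu,\theta\rangle\ge cK .
\end{equation}
From now on, condition on the first half and on all the $\bz_i$, and assume \eqref{pilot}. Put $U(b)=\sum_{I_2}a_ih_i(b)$ and $V(b)=\sum_{I_2}h_i(b)^2$. Since $\sum a_i=0$,
\begin{equation}\label{mean}
\E U(b)=n_2\tilde c\,\langle\hat\mu,F(b)-F(b-\theta)\rangle .
\end{equation}

\emph{Step 2: a reference baseline.} If $\beta$ is known, let $b^*=0$. Otherwise let $b_j^*$ be the $\tau$-quantile of $\bar F_j=\E\hat F_j$. In both cases $b^*=\chi\circ\theta$, where $\chi(0)=0$ and $0\le\chi'\le1$. In the second case this follows by implicit differentiation.

The derivative of $t\mapsto F\{\chi(t)\}-F\{\chi(t)-t\}$ is $f(0)+o(1)$ uniformly over $|t|\le|\theta|_\infty$. So this function is $f(0)t$ plus $o(1)$ times a $1$-Lipschitz function that vanishes at zero. Lemma~\ref{l1}(a),(b), together with \eqref{pilot} and \eqref{mean}, gives $\E U(b^*)\ge cnK$.

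The Gaussian thresholds in $h_i(b^*)$, measured from $\zeta$, are Lipschitz functions of $\theta$ that vanish at zero. The same is true of the means of the signs. Lemmas~\ref{l1} and~\ref{l3} therefore give
\[
\E h_i(b^*)^2\le CK+C\eta^2\K(\theta)+CK^2\le CK,
\]
where we used $\eta\K(\theta)\le K\le1$. Since $|h_i|\le1$ and $nK\to\infty$, Chebyshev's inequality yields
\begin{equation}\label{UV}
U(b)\ge cnK,\qquad V(b)\le CnK
\end{equation}
at $b=b^*$.

\emph{Step 3: uniformity over $\mathcal C$.} This step is needed only for an unknown baseline, so $\eta=n^{-1/4}$. Put $p_j(t)=|\bar F_j(t)-\tau|$, and let $X_j(t)$ be the centered version of
\[
\sum_{I_2}a_i[I\{y_i(s_j)\le t\}-I\{y_i(s_j)\le b_j^*\}].
\]
Symmetrize, order the observations on each side of $b_j^*$, and apply Doob's inequality. This gives $\E\sup_{p_j(t)\le\delta}X_j(t)^2\le Cn\delta$. The same argument gives $\E\sup|\hat F_j-\bar F_j|^2\le C/n$. Summing the first bound over $\delta=2^kn^{-1/2}$, $k\ge0$, shows that
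\[
|X_j(t)|\le Y_j\{n^{1/4}+n^{3/4}p_j(t)\}\quad\text{for all }t,
\qquad\text{where }\E Y_j^2\le C .
\]
The second bound and the definition of $\mathcal C$ give $\sup_{b\in\mathcal C}\sum_jw_jp_j(b_j)^2=O_p(1/n)$.

The density $f$ is positive, bounded and Lipschitz. So moving from $b_j^*$ to $b_j$ changes $F(b_j)-F\{b_j-\theta(s_j)\}$ by at most
\[
C|\theta|_\infty\min(|b_j-b_j^*|,1)\le C|\theta|_\infty\,p_j(b_j).
\]
By \eqref{mean} and the Cauchy--Schwarz inequality, uniformly over $\mathcal C$,
\begin{align*}
|U(b)-U(b^*)|
&\le\eta\sum_jw_j\big[Y_j\{n^{1/4}+n^{3/4}p_j(b_j)\}+Cn|\theta|_\infty p_j(b_j)\big]\\
&=O_p(1+\eta\sqrt n\,|\theta|_\infty)=o_p(nK).
\end{align*}
The last step uses Lemma~\ref{l1}(c). Also, uniformly over $\mathcal C$,
\[
\sum_{I_2}\{h_i(b)-h_i(b^*)\}^2\le\eta^2n_2\sum_jw_j|\hat F_j(b_j)-\hat F_j(b_j^*)|=O_p(1).
\]
Thus \eqref{UV} holds for all $b\in\mathcal C$, with new constants.

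\emph{Step 4: rejection.} For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$. So the integrand in $L(b)$ is at least $\exp\{tU(b)-t^2V(b)\}$. Integrating over $[t_0/2,t_0]$ for a small fixed $t_0$ gives $\inf_{\mathcal C}L\ge t_0e^{cnK}\to\infty$.\qed

\section{Proofs of Propositions \ref{p1} and \ref{p2}}

\begin{proof}[Proof of Proposition~\ref{p1}]
(i) For a transient, scaling gives $\|\theta\|_\nu^2\le Ca^2w^{-H}$. The choices $g=\theta$ and $g=0$ give the upper bound. For the lower bounds, compare $1/2$ with a grid point in $[1/2+w,1/2+2w]$. Lemma~\ref{l1}(c) gives
\begin{equation}\label{bump}
\K_\eta(\theta)\ge c\min(a^2w^{-H},\eta a),
\end{equation}
and the same pair gives $\mathcal D(\theta)\ge c\min(a^2w^{-H},a)$.

For an onset, put $w=\max\{1/m,\,a^{1/(H-\ell)}/4\}$. The claimed order of $\K$ is then $a^2w^{2\ell-H}$. The same pair of points bounds both $\K$ and $\mathcal D$ from below by
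\[
c\min(a^2w^{2\ell-H},aw^\ell)\asymp a^2w^{2\ell-H}.
\]
For the upper bound, obtain $g$ by multiplying $\theta$ by a smooth cutoff that equals one on $[1/2+w,1]$ and vanishes outside $[1/2+w/2,2]$. A dyadic partition of unity writes $g$ as a sum of smooth bumps, with widths of order $2^jw$ and norms at most $Ca(2^jw)^{\ell-H/2}$, $j\ge0$. Since $\ell<H/2$, we get $\|g\|_\nu^2\le Ca^2w^{2\ell-H}$. If $w=1/m$, then $g=\theta$ on the grid. Otherwise $|\theta-g|_\infty\le aw^\ell\le Ca^2w^{2\ell-H}$.

For a cycle, take $g=0$ or let $g$ be $\theta$ times a fixed smooth cutoff. The latter has $\|g\|_\nu^2\le Ca^2k^{1+H}$. For $1\le l\le k$, take the grid points nearest to $(l-1/2)/k$ and to $l/k$. They bound $k$ disjoint intervals of length at most $1/k$, across each of which $\theta$ changes by at least $a$. Lemma~\ref{l1}(c) gives
\begin{equation}\label{cycle}
\K_\eta(\theta)\ge c\min(a^2k^{1+H},\eta a).
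\end{equation}

(ii) In the stated ranges, $n\K(\theta)\to\infty$ implies $n^{3/4}a\to\infty$. The claim follows from \eqref{bump} and \eqref{cycle}.

(iii) If $r\ge\nu$, then $\K(\theta)\le C\|\theta\|_r^2$, and transients with $w=1/4$ give the second claim. If $r<\nu$, let $g$ be the part of $\theta$ with frequencies at most $\Omega=n^{1/H}$ in absolute value. The Cauchy--Schwarz inequality gives
\[
\K(\theta)\le C\|\theta\|_r^2\,\Omega^{2\nu-2r}+C\|\theta\|_r\,\Omega^{1/2-r}
=\frac Cn\Big\{\frac{\|\theta\|_r^2}{\delta_n^2}+\frac{\|\theta\|_r}{\delta_n}\Big\}.
\]
A transient with $w=n^{-1/H}$ has $\|\theta\|_r\asymp na\,\delta_n$. By (i), it satisfies $n\K(\theta)\to\infty$ whenever $na\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Fix $s_j$, put $t_j=\|\btheta(s_j)\|$, and condition on the covariates. Write the signs as $\xi_i^0+R_i$, where the $\xi_i^0$ are the centered signs under $\btheta\equiv0$. Then $\E R_i^2=\E|R_i|\le Ct_j$, and independence gives $\E|\sum_{i\ne k}A_{ik}R_iR_k|\le Cn^2t_j^2$. Splitting each $R_k$ into its mean and a centered part gives
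\[
\E\Big(\sum_{i\ne k}A_{ik}\xi_i^0R_k\Big)^2\le C(n^3t_j^2+n^2t_j).
\]
Therefore
\[
\E|nT_n-nT_n^0|\le\frac Cm\sum_j\big(nt_j^2+\sqrt n\,t_j+\sqrt{t_j}\big),
\]
which tends to zero by Jensen's inequality.
\end{proof}

\end{document}
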